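# One Group at a Time: A Short Proof of the Approximation Guarantee for Second-Moment Channel Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-group quantization lets $g$ channels share one scale, so its error depends on how the channels are grouped. Cheng et al. proved that, under uniform rounding noise and an extremal-control assumption, sorting channels by second moment comes within a factor $C\log_2(2g)$ of the best grouping. Their proof introduces a proxy objective, solves the proxy problem exactly, and transfers the solution back through a two-sided bound. We give a direct proof by induction, whose step is one counting sentence and one line of inequalities. The induction works because we allow the competing groups to leave some channels out. It yields the same constant under the same hypotheses and needs no auxiliary optimality lemma. It also covers the setting where some channels stay in full precision. A separate example shows that the constant is sharp whenever it lies between $1$ and $g$.

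## 1 Introduction

Low-bit quantization makes large generative models cheaper to store and run. At three or four bits, it is common to split the channels into small groups and scale each group by its largest entry. One large channel then coarsens the grid for its whole group, so the choice of groups matters.

PermuQuant [1] makes this choice by sorting channels by their second moments. Its main theorem [1, Theorem 3.3] bounds the expected error of the sorted partition:

$$
\mathcal E(P_{\rm sort})\le C\log_2(2g)\cdot\min_P\mathcal E(P). \tag{1}
$$

To our knowledge, the proof in [1] is the only one in the literature. It is elementary but indirect, since it passes through a second optimization problem.

Our **key observation** is that *among $mg$ distinct positive integers, one is at least $mg$*. Number the channels from the smallest second moment to the largest. Any $m$ disjoint groups then contain a channel whose second moment is at least that of every channel in the $m$-th sorted group. The group holding this channel pays for the $m$-th sorted group. We discard both and repeat.

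This note makes two contributions:

- We prove Eq. (1) at full strength by a single induction. It uses no proxy objective, no order statistics of group maxima, and no exchange of channels.
- We show that the same induction handles full-precision outlier channels, and we determine the exact worst-case ratio of sorting under the assumption.

## 2 Related Work

### 2.1 Channel Reordering

Bondarenko et al. [2] permute embedding dimensions by range before grouping them. RPTQ [3] clusters channels by their extreme values. Atom [4] keeps the channels with the largest square sums in higher precision and quantizes the rest in groups. Lam et al. [5] use a uniform-noise model to tune smoothing scales within fixed groups.

The closest work is PermuQuant [1]. The model, the assumption, and Eq. (1) are due to its authors. We also reuse two elementary steps of their proof: computing the noise variance, and bounding a group maximum from below by one of its entries.

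### 2.2 Batch Scheduling

For deterministic inputs, the task is to split numbers into groups of size $g$ so that the sum of the group maxima is smallest. This is makespan minimization on a batching machine, where the optimality of sorting is classical. The rule is customarily attributed to unpublished work of Bartholdi; see Brucker et al. [6] for the scheduling problem. Proposition 3.2 of [1] is this fact, proved by a pigeonhole argument. Folklore proofs use exchanges or level sets. Our counting step is a close relative of the pigeonhole argument, and Sec. 4.1 explains the difference. We do not use the scheduling result.

## 3 Method

Sec. 3.1 fixes the model. Sec. 3.2 states the theorem in a form suited to induction, and Sec. 3.3 lists what follows from it.

### 3.1 Background

**Per-group quantization.** Let $\mathbf x\in\mathbb R^d$ be a random vector, where $d=Kg$, and write $\mu_i^2=\mathbb E[x_i^2]$. We take these moments to be finite, since otherwise every partition has infinite error and Eq. (1) is trivial. A *group* is a set of $g$ channels, and a *partition* consists of $K$ disjoint groups. Group $G$ uses the scale $s_G=\max_{i\in G}|x_i|/Q$, where $Q$ is the top quantization level. Write

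$$
M(G)=\mathbb E\Big[\max_{i\in G}x_i^2\Big].
$$

**Uniform noise.** In the additive noise model [7], the error $\epsilon_i$ of a channel $i\in G$ is uniform on $[-s_G/2,s_G/2]$ given $\mathbf x$. Hence $\mathbb E[\epsilon_i^2\mid\mathbf x]=s_G^2/12$. The expected error of any family $F$ of disjoint groups is therefore

$$
\mathcal E(F):=\mathbb E\sum_{G\in F}\sum_{i\in G}\epsilon_i^2=\frac{g}{12Q^2}\sum_{G\in F}M(G). \tag{2}
$$

When $F$ is a partition, this is the objective $\mathbb E\|\epsilon\|_2^2$ of [1].

**Assumption 3.1 (Extremal control [1]).** *There is a constant $C>0$ such that, with $L=C\log_2(2g)$, every group $G$ satisfies*

$$
M(G)\le L\max_{i\in G}\mu_i^2 .
$$

**The sorted partition.** $P_{\rm sort}$ lists the channels by decreasing second moment, with ties broken arbitrarily, and cuts the list into blocks of size $g$. We number the channels from the *end* of this list. Then

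$$
\mu_1^2\le\dots\le\mu_d^2,\qquad P_{\rm sort}=\{S_1,\dots,S_K\},\qquad S_k=\{(k-1)g+1,\dots,kg\}. \tag{3}
$$

### 3.2 Removing One Group at a Time

**Motivation.** The top sorted group $S_K$ is easy to handle. In any partition $P$, the group $G$ containing channel $d$ satisfies $M(S_K)\le L\mu_d^2\le L\,M(G)$. One would like to delete $S_K$ and $G$ and apply induction. However, the two remainders may cover different sets of channels, so Eq. (1) does not compare them.

**Intuition.** The remainders need not cover the same channels. The sorted remainder always consists of the lowest channels, while the other remainder has equally many channels. That is enough to repeat the step. We therefore **require the competing groups only to be disjoint**.

**Theorem 3.2 (Approximation guarantee).** *Suppose Assumption 3.1 holds. For every $0\le m\le K$ and every family $F$ of $m$ pairwise disjoint groups,*

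$$
\mathcal E(\{S_1,\dots,S_m\})\le C\log_2(2g)\cdot\mathcal E(F). \tag{4}
$$

*In particular, $\mathcal E(P_{\rm sort})\le C\log_2(2g)\cdot\min_P\mathcal E(P)$.*

The complete proof is in Appendix A.1.

### 3.3 Consequences

**Full-precision outliers.** Suppose that $m$ groups are quantized and the other $d-mg$ channels are stored exactly. This idealizes mixed-precision schemes such as Atom [4]. A choice of outliers together with a grouping of the rest is precisely a family $F$ as in Theorem 3.2. So keeping the channels of largest second moment and sorting the rest is within a factor $L$ of the best joint choice.

**The deterministic case.** Take the constant vector with $x_i=\sqrt{\mu_i^2}$. Then $M(G)=\max_{i\in G}\mu_i^2$, and Assumption 3.1 holds with $L=1$. Theorem 3.2 now says that sorting minimizes $\sum_{G\in P}\max_{i\in G}\mu_i^2$. Thus Proposition 3.2 of [1], on which the original proof rests, becomes a corollary.

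## 4 Discussion

### 4.1 Comparison with Existing Proofs

**The original proof.** The argument in [1, Appendices B.2 and B.3] starts from Eq. (2) and has four stages.

1. It defines the proxy $\Phi(P)=\sum_{G\in P}\max_{i\in G}\mu_i^2$ and evaluates it on $P_{\rm sort}$.
2. It ranks the group maxima of an arbitrary partition and bounds the $k$-th largest, by counting the groups needed to cover the top $(k-1)g+1$ channels. Summing shows that $P_{\rm sort}$ minimizes $\Phi$.
3. It bounds $\mathcal E$ above and below by multiples of $\Phi$.
4. It chains these bounds through a minimizer of $\mathcal E$.

Our proof keeps the two elementary inequalities behind stage 3 and applies them to a single pair of groups. The other stages are replaced by the choice of one channel with a large enough index. The competing groups are never ranked, and the chosen channel need not be the largest in its group.

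The two counting steps are complementary. Stage 2 uses that the groups *cover* the top channels, whereas we use that they are *disjoint*. For full partitions these carry the same information. Only disjointness survives the deletion of a group, which is why our induction closes with no further work.

**Other routes.** Stage 2 could be replaced by either folklore proof of the scheduling result. An exchange argument transforms a partition into the sorted one and checks that no swap increases $\Phi$. A level-set argument counts the groups that meet $\{i:\mu_i^2>\tau\}$ and integrates over $\tau$. Both prove only the deterministic case, which must still be transferred to $\mathcal E$. Our proof needs no swaps, no integral, and no separate transfer.

### 4.2 Role of the Assumption

**Where it is used.** The proof invokes Assumption 3.1 only on the sorted groups $S_1,\dots,S_m$. Moreover, the assumption always holds with $L=g$, because a maximum of nonnegative numbers is at most their sum. The approximation ratio is therefore at most $\min\{L,g\}$.

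**Sharpness.** This ratio cannot be lowered. The next statement is independent of the proof of Theorem 3.2.

**Proposition 4.1 (Sharpness).** *Let $g\ge2$, $1\le L\le g$, and $0<\delta<1$. There is a random vector in $\mathbb R^{g^2}$ that satisfies Assumption 3.1 with this $L$ and, however ties are broken,*

$$
\mathcal E(P_{\rm sort})\ge(1-\delta)\,L\cdot\min_P\mathcal E(P)>0 .
$$

The construction is in Appendix A.2.

## 5 Conclusion

The approximation guarantee of PermuQuant follows from a short induction once the competing groups are only required to be disjoint. At each step, one competing group contains a channel large enough to pay for the top remaining sorted group. The argument keeps the original constant and extends to full-precision outliers. For $L\ge1$, the worst-case ratio of sorting is exactly $\min\{L,g\}$.

## A Proofs

### A.1 Proof of Theorem 3.2

By Eq. (2), we must show that every family $F$ of $m$ disjoint groups satisfies

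$$
\sum_{k=1}^m M(S_k)\le L\sum_{G\in F}M(G).
$$

*Proof.* We use induction on $m$. For $m=0$, both sides vanish. For $m\ge1$, the groups of $F$ contain $mg$ distinct positive integers, so some $G\in F$ contains a channel $t\ge mg$. Then

$$
M(S_m)\;\le\;L\,\mu_{mg}^2\;\le\;L\,\mathbb E[x_t^2]\;\le\;L\,M(G),
$$

by Assumption 3.1, the ordering in Eq. (3), and $t\in G$. Adding the induction hypothesis for $F\setminus\{G\}$ gives the claim. The case $m=K$ is Eq. (1). $\square$

### A.2 Proof of Proposition 4.1

*Proof.* Put $\theta=(1-1/L)/(1-1/g)\in[0,1]$. Let $R$ be a uniformly random singleton in $\{1,\dots,g\}$ with probability $\theta$, and the whole set otherwise. Then $R$ is never empty, and for every $j$,

$$
\Pr[j\in R]=\theta/g+1-\theta=1/L .
$$

Index the channels by the cells $(r,j)$ of a $g\times g$ grid. Choose distinct $w_1,\dots,w_g\in[1-\delta,1]$ and set

$$
x_{(r,j)}=\sqrt{w_r}\;\mathbf 1[j\in R].
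$$

Then $\mu_{(r,j)}^2=w_r/L$. Hence $x_i^2\le L\mu_i^2$ always holds for every channel $i$, which gives Assumption 3.1.

The second moments are equal within rows and differ between rows, so $P_{\rm sort}$ is the partition into rows. Since $R$ is nonempty, row $r$ has $M=w_r\ge1-\delta$. Each column has $M=\max_r w_r/L\le1/L$. By Eq. (2),

$$
\mathcal E(P_{\rm sort})\ge(1-\delta)L\cdot\mathcal E(P_{\rm columns})\ge(1-\delta)L\cdot\min_P\mathcal E(P).
$$

The minimum is positive because every second moment is positive. $\square$

## B Limitations

Like the original theorem, our result concerns the uniform-noise model for a single tensor. It gives no ratio for exact round-to-nearest error, and it does not cover the joint weight–activation criterion that PermuQuant uses in practice. Proposition 4.1 is a worst-case construction and says nothing about the ratio on real activations.
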